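# Inapproximability of Influence-Network Sparsification Directly from Satisfiability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mathioudakis, Bonchi, Castillo, Gionis and Ukkonen proved that choosing the $k$ arcs of an influence network that best explain a log of propagations is NP-hard to approximate within any multiplicative factor. Their proof leaves the combinatorial work to the NP-hardness of Hitting Set. We prove the theorem by one short reduction that relies only on Cook's theorem. The reduction merges two known ideas, so the gain is a shorter complete argument rather than a new technique.

The proof extends to networks that have the model's external source node and maximum-likelihood probabilities. We also give a self-contained proof of the guarantee for the greedy phase of the SPINE algorithm, assuming maximum-likelihood probabilities and a starting set of positive likelihood.

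**Keywords:** Influence Networks, Sparsification, Inapproximability

## 1. INTRODUCTION

A log of propagations in a social network can often be explained by a small fraction of the links. Mathioudakis et al. [8] formalized the search for these links as *sparsification*: keep $k$ arcs so that the log is as likely as possible under the independent cascade model. Their main theorem says that, unless P = NP, no polynomial-time algorithm approximates this problem within any factor.

Their proof observes that, on a star whose arcs have probability one, sparsification is Hitting Set in different notation. The difficulty therefore lies in the cited hardness of Hitting Set. The textbook route to that fact passes from satisfiability through 3-SAT and Vertex Cover [3].

Our approach is to write the formula directly into the log. Literals become nodes and clauses become actions. The subnetworks of the prescribed size that explain the log are then exactly the satisfying assignments.

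This note contains the following.

- We prove the inapproximability theorem in full from Cook's theorem, with no intermediate problem and no graph gadgets (Section 4).
- We show that the theorem holds even when the network must contain the external source $\Omega$ and carry maximum-likelihood probabilities. Both belong to the setting of [8], but the reduction there addresses neither (Section 4).
- As an independent complement, we prove the greedy guarantee of [8] for maximum-likelihood probabilities and a starting set of positive likelihood. We show that it fails for arbitrary probabilities (Section 5).

The simplification is modest, and it concerns the whole argument from Cook's theorem onward. The final reduction in [8] is already short, and a reader who takes the hardness of Hitting Set for granted will save little.

## 2. RELATED WORK

Kempe et al. [7] studied influence maximization in the independent cascade model. The sparsification problem is due to Mathioudakis et al. [8], and theirs is the only earlier proof of its inapproximability that we know. We take from it the star with arcs of probability one, and the observation that an approximation algorithm must return a finite solution whenever one exists.

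Covering problems arise in several neighboring settings. Gomez-Rodriguez et al. [4] reduce maximum coverage to network inference, using one node per set and one extra node. Fyson et al. [2] reconstruct a network by solving a set cover problem at each node. Huang et al. [5] reduce Hitting Set to constructing a network from ordered traces.

Forcing a truth assignment by the pairs $\{x_i,\bar x_i\}$ and a budget of $n$ is a standard device for reducing satisfiability to Hitting Set. Sheng and Xiao [10, Lemma 2.4] give a recent statement for clauses of bounded width. Composing that reduction with the star of [8] yields the instances of our Lemma 1, which we verify in a single step.

The analysis of the greedy steps in Section 5 is that of Nemhauser et al. [9], and its application to sparsification is from [8].

## 3. THE MODEL

We recall the definitions of [8]. A network is a directed graph $G=(V,D)$ with a probability $p(u,v)$ on each arc. A log is a set $A$ of actions, and the *trace* of an action records which nodes performed it and when.

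Fix a delay threshold $\Delta t\ge 1$, possibly infinite. Our results hold for every such choice. For an action $\alpha$ and a node $v$, we define the set $F^+_\alpha(v)$ of possible influencers and the set $F^-_\alpha(v)$ of failed influencers.

- If $v$ performs $\alpha$, an in-neighbor that performed $\alpha$ earlier belongs to $F^+_\alpha(v)$ when the delay is at most $\Delta t$, and to $F^-_\alpha(v)$ otherwise.
- If $v$ does not perform $\alpha$, then $F^+_\alpha(v)$ is empty and $F^-_\alpha(v)$ consists of all in-neighbors that do.

These sets are computed once, in $G$. The likelihood of a set of arcs $X\subseteq D$ is

$$L(X)=\prod_{\alpha\in A}\prod_{v\in V}P^+_\alpha(v\mid X)\,P^-_\alpha(v\mid X),$$

where

$$P^+_\alpha(v\mid X)=1-\prod_{\substack{u\in F^+_\alpha(v)\\ (u,v)\in X}}\bigl(1-p(u,v)\bigr),
\qquad
P^-_\alpha(v\mid X)=\prod_{\substack{u\in F^-_\alpha(v)\\ (u,v)\in X}}\bigl(1-p(u,v)\bigr),$$

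except that $P^+_\alpha(v\mid X)=1$ when $F^+_\alpha(v)$ is empty. Deleting an arc thus has the same effect as setting its probability to zero.

The probabilities are *maximum-likelihood* if no other choice gives a larger $L(D)$. An *external source* is a node $\Omega$ that has an arc to every other node and performs every action first.

## 4. SPARSIFICATION

**Problem 1 (Sparsification [8]).** *The input is a network with arc probabilities, a log, and an integer $k$. Among the sets $X\subseteq D$ with $|X|=k$, find one that maximizes $\log L(X)$.*

Write $\mathrm{OPT}\in[-\infty,0]$ for the optimum. A *$\rho$-approximation* is a set $X$ of $k$ arcs with $\log L(X)\ge\rho\cdot\mathrm{OPT}$. The factor $\rho\ge1$ may be any finite function of the input.

For an example, take arcs $(x,z)$ and $(\bar x,z)$ of probability one, and let $k=1$. An action performed by both $x$ and $\bar x$, and then by $z$, requires us to keep one of the two arcs. This choice acts as a truth value. A second action, performed by $x$ alone and then by $z$, forces the choice $(x,z)$, just as the clause $\{x\}$ would.

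**Complexity.** We use one external result, Cook's theorem [1, 6]: *deciding whether a formula in conjunctive normal form is satisfiable is NP-hard.* We regard a clause as a nonempty set of literals, and an assignment as the set of literals that it makes true. An assignment is then satisfying exactly when it meets every clause.

**Lemma 1.** *It is NP-hard to distinguish instances of Problem 1 with $\mathrm{OPT}=0$ from instances with $\mathrm{OPT}=-\infty$.*

**Proof.** Take a formula on $x_1,\dots,x_n$ and add the $n$ clauses $\{x_i,\bar x_i\}$, which every assignment satisfies. Give each of the $2n$ literals a node, with an arc of probability one to a further node $z$. For each clause $C$, log an action performed by the literals of $C$ at time 1 and by $z$ at time 2. Set $k=n$. This takes polynomial time.

Only $z$ has incoming arcs, and for the action of $C$ we have $F^+(z)=C$ and $F^-(z)=\emptyset$. Keeping the arcs that leave a set $T$ of literals therefore gives likelihood

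$$\prod_C\Bigl(1-\prod_{\ell\in C\cap T}0\Bigr)=
\begin{cases}1&\text{if $T$ meets every clause,}\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

A set of at most $n$ literals that meets the $n$ disjoint added clauses contains exactly one literal of each variable. So the solutions of likelihood 1 are exactly the satisfying assignments, and all others have likelihood 0. ∎

Both hardness theorems of [8] follow.

**Theorem 1.** *Solving Problem 1 exactly is NP-hard.*

**Theorem 2.** *For every finite factor $\rho\ge1$, even one that depends on the input, computing a $\rho$-approximation to Problem 1 is NP-hard.*

Indeed, since $\rho\cdot0=0$, a $\rho$-approximation for the instance above is a satisfying assignment whenever one exists. Checking it against the clauses decides satisfiability. The same holds if approximation is measured on $L$ instead of $\log L$, because $L\ge1/\rho$ forces $L=1$ in (1). Taking $\rho=1$ gives Theorem 1. This completes the proof of the main theorem.

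**A note on the external source.** Like the reduction in [8], the one above has no node $\Omega$. The added clauses make it easy to include one.

**Proposition 1.** *Theorems 1 and 2 hold even for networks with an external source and maximum-likelihood probabilities.*

**Proof.** Suppose that the log of Lemma 1 has $m$ actions and that literal $\ell$ performs $d_\ell$ of them. The added clauses ensure $d_\ell\ge1$. Add a node $\Omega$ that performs every action at time 0, and set

$$p(\Omega,\ell)=d_\ell/m,\qquad p(\Omega,z)=0,\qquad k=3n.$$

An arc of probability zero has no effect, so $z$ still contributes the factor (1) to the likelihood. A literal $\ell$ contributes 0 if $(\Omega,\ell)$ is deleted. Otherwise it contributes $q^{d_\ell}(1-q)^{m-d_\ell}$ with $q=d_\ell/m$, which is positive (with $0^0=1$).

This $q$ maximizes that expression over $[0,1]$. In the full network $z$ contributes 1, which is also the largest possible value. Hence the probabilities are maximum-likelihood.

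A solution of positive likelihood must keep all $2n$ arcs $(\Omega,\ell)$, so it keeps at most $n$ arcs $(\ell,z)$. By (1), their literals meet every clause and therefore form a satisfying assignment. Conversely, a satisfying assignment together with the arcs $(\Omega,\ell)$ gives $3n$ arcs of positive likelihood. An approximation has positive likelihood whenever the optimum does, so it again decides satisfiability. ∎

## 5. THE GREEDY ALGORITHM

The first phase of SPINE [8] looks for a set $D_0$ of arcs with positive likelihood. The second phase repeatedly adds the arc with the largest gain in log-likelihood, until there are $k$ arcs.

Lemma 2 of [8] bounds the loss in the second phase. Its proof defers submodularity to an extended version, which we have not seen, and applies the theorem of [9] without verifying monotonicity. For maximum-likelihood probabilities, one formula gives both properties.

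**Lemma 2.** *Suppose that the probabilities are maximum-likelihood, that $L(D_0)>0$, and that $|D_0|\le k\le|D|$. Let $X_{\rm sp}$ be the greedy solution, and let $X^*$ be a best set of $k$ arcs containing $D_0$. Then*

$$\log L(X_{\rm sp})\ \ge\ \tfrac1e\log L(D_0)+\bigl(1-\tfrac1e\bigr)\log L(X^*).$$

**Proof.** Deleting arcs amounts to changing probabilities, so $L(D)\ge L(Y)$ for every $Y\subseteq D$. In particular $L(D)>0$. For $D_0\subseteq X\subseteq D$, each $P^+$ is at least its value at $D_0$ and each $P^-$ is at least its value at $D$. Hence $L(X)>0$.

Adding to such an $X$ a new arc $a=(u,v)$ of probability $p$ gives

$$\frac{L(X\cup\{a\})}{L(X)}=\prod_{\alpha:\,u\in F^-_\alpha(v)}(1-p)\prod_{\alpha:\,u\in F^+_\alpha(v)}\Bigl(1-p+\frac{p}{P^+_\alpha(v\mid X)}\Bigr).$$

This ratio cannot increase as $X$ grows, and it is still at least 1 at $X=D\setminus\{a\}$. Gains in log-likelihood are therefore diminishing and nonnegative.

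Let $r=k-|D_0|$. The case $r=0$ is trivial, so assume $r\ge1$. If the current set is $X$ and the next greedy step gains $\gamma$, then

$$\log L(X^*)-\log L(X)\le\log L(X\cup X^*)-\log L(X)\le r\gamma,$$

because $|X^*\setminus X|\le r$. After the step, the gap to $\log L(X^*)$ is thus at most $1-1/r$ times its previous value. The initial gap is nonnegative and $(1-1/r)^r\le1/e$, which gives the claim. ∎

Some assumption on the probabilities is necessary. Take a single arc $(\Omega,v)$ of probability $1/2$, one action performed only by $\Omega$, and $k=1$. The set $D_0=\emptyset$ has likelihood 1, while $X_{\rm sp}=X^*$ has likelihood $1/2$. The bound would read $-\log2\ge-(1-1/e)\log2$, which is false.

## 6. CONCLUSIONS AND FUTURE WORK

The inapproximability of sparsification follows from Cook's theorem by one product formula and one counting observation. The same reduction accommodates an external source and maximum-likelihood probabilities.

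Our proof of the greedy guarantee assumes that the probabilities maximize the likelihood exactly. In practice they are estimated iteratively, and it would be useful to know how the guarantee degrades with the estimation error.
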